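\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\setlist{noitemsep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lu}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\cw}{c_w}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{The more-for-less paradox under interval capacities:\\ An exact characterization for networks and linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the capacities of a network are known only to lie in intervals, the worst optimal cost over the feasible scenarios can fall as the requested flow grows. We determine exactly which costs allow this more-for-less paradox. The answer holds for every linear program $\min\{c^Tx : Ax=fb,\ 0\le x\le u\}$ with interval bounds $u$: the smallest possible slope of the worst optimal value, as a function of $f$, equals the minimum cost in a finite family of \emph{sawtooth} directions that does not depend on $c$. In particular, the immune costs always form a convex polyhedral cone.
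For networks, the formula shows that a recently proposed characterization by augmenting paths is incorrect, and it answers the accompanying open question on improving paths in the negative, already on a planar acyclic graph with eight nodes.
We further prove that all nonnegative costs are immune if and only if the support of every acyclic solution is, up to scaling of the variables, a series--parallel network.
Finally, we show that deciding whether the paradox can occur in a network is polynomial given the graph, NP-complete given the graph and the costs, and $\Sigma_2^p$-complete given also the intervals (with integer flow sizes and binary data).
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{The worst case over feasible scenarios}
Suppose that $f$ units are to be sent through a network at minimum cost, and that each capacity may take any value in a given interval. \citet{Rada2026} study the largest optimal cost $\cw(f)$ over those capacities for which the transport is still possible. This is the network version of the worst finite optimal value of interval linear programming \citep{Hladik2018}. It measures how expensive operation can become before the network fails.

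\paragraph{The paradox}
With exact capacities and nonnegative costs, the optimal cost is convex and nondecreasing in $f$. With intervals, a larger demand makes some scenarios infeasible, and these may be the most expensive ones. Thus $\cw(f+1)<\cw(f)$ is possible. This is the \emph{more-for-less paradox}. Costs for which it occurs under no choice of intervals are called \emph{immune}.

\paragraph{Motivation 1: Is peak demand the worst demand?}
A planner who evaluates the worst case at peak demand assumes that the result also covers all smaller demands. Immunity says that this assumption is safe whatever the intervals are. We show that without immunity, the worst-case cost can follow any efficiently computable pattern of nonnegative integers over a range of demands.

\paragraph{Motivation 2: The improving path question}
An \emph{improving path} is an undirected path from the source to the sink whose first and last arcs are forward, and whose backward arcs cost more in total than its forward arcs. \citet{Rada2026} prove that a complete graph admits the paradox exactly when it has an improving path, and they ask whether this holds for all graphs. For general graphs, their Theorem~18 states that the paradox can occur if and only if some flow has an augmenting path of negative cost. Both conditions turn out to be insufficient, so a different criterion is needed.

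\paragraph{Outcomes of the paper}
We consider an arbitrary system $Ax=fb$, $0\le x\le u$. Besides networks, this covers flows with gains and multicommodity flows with proportional demands.
\begin{enumerate}
\item The main result, Theorem~\ref{thm:main}, is the formula
\[
\min_{\text{intervals},\ f<f'}\ \frac{\cw(f')-\cw(f)}{f'-f}\;=\;\min\{c^Tg : g \text{ is a sawtooth direction}\}.
\]
Sawtooth directions are basic solutions of $Ag=b$ that meet certain sign conditions, and they do not depend on $c$. In a network they are paths with a combinatorial description. Hence immune costs form a convex polyhedral cone, which was previously known for complete graphs.
\item There is a planar acyclic network with eight nodes and costs in $\{0,1\}$ that is immune although it has an improving path, which is also an augmenting path of a flow (Theorem~\ref{thm:counter}).
\item All nonnegative costs are immune exactly when every acyclic solution is supported on a rescaled series--parallel network (Theorem~\ref{thm:sp}). No network structure is assumed for $A$ here. For digraphs, this is the same condition as immunity to Braess' paradox.
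\item For networks, recognizing the paradox is polynomial, NP-complete or $\Sigma_2^p$-complete, according to whether the input fixes the graph, also the costs, or also the intervals (Section~\ref{sec:complexity}). The last result, stated for integer flow sizes, comes from a construction that realizes every function computed by a Boolean circuit as a shifted worst-case cost function.
\end{enumerate}

\subsection{Related results}

The model, the paradox and the closest earlier results are due to \citet{Rada2026}. Apart from the statements above, they prove that computing $\cw$ is NP-hard and that immunity is co-NP-hard on complete graphs. We use their integrality theorem in Section~\ref{sec:complexity}, and none of their results on the paradox. \citet{Hoppmann2022} treats the related problem with interval supplies and demands.

The classical more-for-less paradox concerns exact data \citep{CharnesKlingman1971,Szwarc1971}. It was extended to linear programs by \citet{Charnes1987} and to networks by \citet{GuptaPuri1995}. \citet{Deineko2003} described the immune transportation costs by linear inequalities on triples of entries, and this class was later exploited for interval transportation problems \citep{DAmbrosio2020,Carrabs2021}. Theorem~\ref{thm:main} answers the corresponding question for interval capacities. The new difficulty is that the two values being compared come from different scenarios, each chosen by an adversary.

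Series--parallel structure characterizes the absence of Braess' paradox in single-commodity networks \citep{Milchtaich2006,ChenDiaoHu2016,Cenciarelli2019}, while matroids play this role in general congestion games \citep{Fujishige2017}. \citet{Klimm2023} characterize the topologies for which potential-based flows behave monotonically in the demand. Closest in spirit to Theorem~\ref{thm:sp} is the result of \citet{HoffmanTucker1988}, who derive series--parallel structure from a greedy property of a packing matrix.

\subsection{Structure of the paper}
Section~\ref{sec:form} fixes the notation, and Section~\ref{sec:basic} collects two tools and defines sawtooth directions. Section~\ref{sec:main} proves the main formula. Section~\ref{sec:networks} specializes it to networks and gives the counterexample. Section~\ref{sec:all} deals with immunity for all costs, Section~\ref{sec:complexity} with complexity, and Section~\ref{sec:conclusion} lists open questions.

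%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}\label{sec:form}

\paragraph{Flows}
Let $A$ be a real matrix whose columns are indexed by a finite set $E$, let $b\neq0$ be a vector, and let $c\in\R^E$. The costs may have any sign unless stated otherwise. A \emph{flow of size $f$} is a vector $x\ge0$ with $Ax=fb$. Sizes are always positive, and we assume that some flow exists. For capacities $u\ge 0$, put
\[
X(u,f)=\{x : Ax=fb,\ 0\le x\le u\},\qquad c(u,f)=\min\{c^Tx : x\in X(u,f)\}.
\]
We call $u$ \emph{feasible for $f$} if $X(u,f)\ne\emptyset$. The function $c(u,f)$ is the value of a linear program with a varying right-hand side, so it is continuous on the set of feasible pairs $(u,f)$.

\paragraph{Interval capacities}
Interval capacities are given by vectors $0\le\lu\le\uu$, and a \emph{scenario} is any $u$ with $\lu\le u\le\uu$. A size $f$ is \emph{attainable} if $\uu$ is feasible for $f$. In this case all smaller sizes are attainable too, and
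\[
\cw(f)=\max\{c(u,f) : u\text{ is a scenario feasible for }f\}.
\]
We allow a set $J\subseteq E$ of possibly uncertain capacities to be prescribed. The intervals are \emph{$J$-admissible} if $\lu_e=\uu_e$ for all $e\notin J$. When $J$ is not mentioned, $J=E$.

\paragraph{The paradox and immunity}
The paradox \emph{occurs} if $\cw(f')<\cw(f)$ for some attainable $f<f'$. The vector $c$ is \emph{$J$-immune} if the paradox occurs for no $J$-admissible intervals. \citet{Rada2026} work with integer sizes and integer bounds. Theorem~\ref{thm:main} shows that both conventions give the same notion of immunity for networks.

\paragraph{Networks}
A network is a loopless digraph $G=(V,E)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Here $(Ax)_v$ is the inflow minus the outflow at $v$, and $b$ equals $1$ at $t$, $-1$ at $s$ and $0$ elsewhere. Paths are simple, and they may traverse arcs backwards unless they are called directed. A \emph{series--parallel network} is built from single arcs by serial and parallel compositions. By induction, all its $s$--$t$ paths are directed and every arc lies on one of them.

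\paragraph{Directions and tensions}
A \emph{direction} is a solution $g$ of $Ag=b$, not necessarily nonnegative, whose support indexes linearly independent columns. There are finitely many directions. We write
\[
F(g)=\{e:g_e>0\},\qquad B(g)=\{e:g_e<0\}.
\]
In a network, directions are the $s$--$t$ paths, with entries $1$ on forward arcs and $-1$ on backward arcs.

A \emph{tension} is a vector $p=A^T\pi$. In a network, $p_{ij}=\pi_j-\pi_i$. Note that $p^Tx=p^Tx'$ whenever $Ax=Ax'$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic properties of the model}\label{sec:basic}

\subsection{Two tools}
The first lemma provides a certificate for capacities that every flow must exhaust.

\begin{lemma}\label{lem:cert}
Let $x\in X(u,f)$, and let $Z\subseteq E$ be such that $x'_e=u_e>0$ for all $e\in Z$ and all $x'\in X(u,f)$. Then there is a tension $p$ such that
\[
p_e\ge0\ \text{ if }x_e>0,\qquad p_e\le0\ \text{ if }x_e<u_e,\qquad p_e>0\ \text{ if }e\in Z.
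\]
\end{lemma}
\begin{proof}
Let $\chi$ be the incidence vector of $Z$. The function $\chi^Tx'$ is constant on $X(u,f)$, so $x$ minimizes it. Complementary slackness gives a tension $p$ with $p_e\ge\chi_e$ if $x_e>0$ and $p_e\le\chi_e$ if $x_e<u_e$. Elements of $Z$ fall under the first case and never under the second.
\end{proof}

The second lemma is a form of the conformal decomposition of \citet{Rockafellar1969}. A vector $z$ \emph{conforms} to $d$ if $z_ed_e>0$ whenever $z_e\neq0$.

\begin{lemma}\label{lem:conf}
Let $Ad=\tau b$ with $\tau>0$. Then $d=z+\sum_i\theta_ig^i$, where $Az=0$, the $g^i$ are directions, $\theta_i>0$, $\sum_i\theta_i=\tau$, and $z$ and all $g^i$ conform to $d$.
\end{lemma}
\begin{proof}
The solutions of $Ag=b$ that conform to $d$ form a pointed polyhedron containing $d/\tau$. Its vertices are directions, and its recession cone consists of the conforming vectors in the kernel of $A$. Write $d/\tau$ as a convex combination of vertices plus a recession vector.
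\end{proof}

\subsection{Sawtooth directions}

\begin{definition}\label{def:saw}
A direction $g$ is \emph{$J$-sawtooth} if there are a flow $x$ and tensions $p,q$ such that, for every $e\in E$:
\begin{enumerate}[label=(S\arabic*)]
\item if $x_e>0$, then $p_e\ge0$ and $q_e\ge0$;
\item if $g_e<0$, then $x_e>0$, $p_e>0$ and $q_e=0$;
\item if $g_e>0$, then $q_e\ge0$; if in addition $p_e>0$, then $q_e>0$ and $e\in J$.
\end{enumerate}
We call $(x,p,q)$ a \emph{witness}, and put $\mu_J(c)=\min\{c^Tg: g\text{ is $J$-sawtooth}\}$.
\end{definition}

Every nonnegative direction is sawtooth, with witness $(g,0,0)$. One exists because a flow exists, so $\mu_J(c)$ is well defined.

In a network, write $p_{ij}=h(j)-h(i)$ and $q_{ij}=\ell(j)-\ell(i)$, and call $h$ the \emph{height} and $\ell$ the \emph{level} of a node. The flow $x$ never loses height or level. The path $g$ never loses level, but it can gain height only on a forward arc that leads to a higher level. Its height therefore alternates between jumps up and slides down, which explains the name.

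\begin{example}\label{exa:wheat}
The \emph{Wheatstone network} has the arcs $(s,1)$, $(1,2)$, $(2,t)$, $(s,2)$ and $(1,t)$. The path $s,2,1,t$ is sawtooth. Let $x$ be the unit flow along $s,1,2,t$, and give these four nodes the heights $0,1,2,3$ and the levels $0,1,1,2$.
\end{example}

\begin{lemma}\label{lem:paths}
In a network, the flow in a witness can be chosen as a sum of incidence vectors of directed $s$--$t$ paths.
\end{lemma}
\begin{proof}
Decompose $x$ into directed $s$--$t$ paths and directed cycles. On each of the cycles, $p$ is nonnegative and sums to zero, so it vanishes. By (S2), the paths alone cover $B(g)$. Replace $x$ by the sum of their incidence vectors.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization of the paradox}\label{sec:main}

\subsection{A lower bound on the slope}

We start from a worst scenario and raise its capacities as little as possible to admit a slightly larger flow $y$. Then we return to the original size and lower the capacities towards $y$ as far as possible. The two minimality properties supply the tensions $q$ and $p$, respectively.

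\begin{lemma}\label{lem:local}
Let the intervals be $J$-admissible and let $f<f'$ be attainable. Then there is $\tau\in(0,f'-f]$ with $\cw(f+\tau)\ge\cw(f)+\tau\mu_J(c)$.
\end{lemma}

\begin{proof}
Let $u$ be a scenario with $c(u,f)=\cw(f)$.

\emph{Step 1: Raising capacities.}
For $\tau\in(0,f'-f]$, consider the scenarios that are at least $u$ and feasible for $f+\tau$. One of them is $(1-\theta)u+\theta\uu$ with $\theta=\tau/(f'-f)$, as the corresponding convex combination of flows shows. Let $u^\tau$ be one with the least sum of entries, and let $y^\tau$ be an optimal flow in $X(u^\tau,f+\tau)$. Then $u^\tau\to u$ as $\tau\to0$. Along some sequence $\tau\to0$, the bounded vectors $y^\tau$ therefore converge to a flow $x^0\in X(u,f)$. Fix $\tau$ in this sequence so small that $\supp x^0\subseteq\supp y^\tau$, and write $u'=u^\tau$ and $y=y^\tau$. We have
\begin{equation}\label{eq:y}
\cw(f+\tau)\ge c^Ty.
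\end{equation}
Put $O=\{e:u'_e>u_e\}$, so that $O\subseteq J$. Every flow in $X(u',f+\tau)$ equals $u'$ on $O$, since otherwise an entry of $u'$ could be lowered.

\emph{Step 2: Lowering capacities.}
Consider the vectors $v$ that are feasible for $f$ and satisfy
\[
\min\{u,y\}\le v\le u,\qquad v_e=0\ \text{ whenever } y_e=0,
\]
where the minimum is taken entrywise. They need not be scenarios. They form a polytope, which is nonempty because the vector equal to $u$ on $\supp y$ and to zero elsewhere admits the flow $x^0$. Choose $v$ with the least sum of entries, and let $x$ be an optimal flow in $X(v,f)$. Since $v\le u$,
\begin{equation}\label{eq:x}
c^Tx\ge c(u,f)=\cw(f).
\end{equation}
Put $Z=\{e:v_e>y_e\}$. Every flow in $X(v,f)$ equals $v$ on $Z$, since otherwise an entry of $v$ could be lowered. For $e\notin O$ we have $y_e\le u'_e=u_e$, and hence
\begin{equation}\label{eq:offO}
y_e\le v_e\qquad\text{for all }e\notin O.
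\end{equation}

\emph{Step 3: Decomposition.}
Apply Lemma~\ref{lem:conf} to obtain $y-x=z+\sum_i\theta_ig^i$. By conformity, both $y-z$ and $x+z$ lie entrywise between $x$ and $y$. As $x,y\le u'$, we get $y-z\in X(u',f+\tau)$, so $z$ vanishes on $O$ by Step~1. Together with \eqref{eq:offO}, this gives $x+z\in X(v,f)$. Optimality of $x$ now yields $c^Tz\ge0$. By \eqref{eq:y} and \eqref{eq:x},
\[
\cw(f+\tau)-\cw(f)\ \ge\ c^T(y-x)\ \ge\ \sum_i\theta_i\,c^Tg^i .
\]
Since $\sum_i\theta_i=\tau$, it remains to prove that each $g=g^i$ is $J$-sawtooth.

\emph{Step 4: The witness.}
Let $p$ be the tension given by Lemma~\ref{lem:cert} for $x\in X(v,f)$ and the set $Z$. Let $q$ be the tension given by the same lemma for $y\in X(u',f+\tau)$ and the set $O$.

If $x_e>0$, then $p_e\ge0$. Moreover $v_e>0$, so $y_e>0$ and $q_e\ge0$. This is (S1).

If $g_e<0$, then $0\le y_e<x_e\le v_e\le u'_e$. Thus $x_e>0$ and $e\in Z$, so $p_e>0$. From $y_e<u'_e$ we get $q_e\le0$, and (S1) gives $q_e=0$. This is (S2).

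If $g_e>0$, then $y_e>x_e\ge0$, so $q_e\ge0$. For $e\notin O$, inequality \eqref{eq:offO} gives $x_e<v_e$, so $p_e\le0$. For $e\in O$, we have $q_e>0$ and $e\in J$. This is (S3).
\end{proof}

\begin{proposition}\label{pro:lower}
For all $J$-admissible intervals and all attainable $f<f'$, we have $\cw(f')-\cw(f)\ge(f'-f)\mu_J(c)$.
\end{proposition}
\begin{proof}
Consider the pairs $(u,\varphi)$ in which $\varphi\in[f,f']$, the scenario $u$ is feasible for $\varphi$, and
\[
c(u,\varphi)\ge\cw(f)+(\varphi-f)\mu_J(c).
\]
This set contains a pair with $\varphi=f$, and it is compact by continuity of $c(u,\varphi)$. Take a pair with the largest $\varphi$. If $\varphi<f'$, then Lemma~\ref{lem:local} applied to $\varphi$ and $f'$ yields a pair with a larger one. Hence $\varphi=f'$.
\end{proof}

\subsection{Attaining the bound}

Conversely, every sawtooth direction can be realized. The tension $p$ keeps the smaller flow on $B(g)$, and the tension $q$ leaves only one feasible scenario for the larger flow.

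\begin{proposition}\label{pro:upper}
For every $J$-sawtooth direction $g$, there are $J$-admissible intervals and a size $f$ such that $f+1$ is attainable and $\cw(f+1)-\cw(f)\le c^Tg$. In a network, $f$, $\lu$ and $\uu$ can be chosen integral.
\end{proposition}
\begin{proof}
Let $(x,p,q)$ be a witness, and write $F=F(g)$ and $B=B(g)$. Scale $x$ so that $x+g\ge0$, and let $f$ be its size. Split $F$ into $O=\{e\in F:p_e>0\}$ and $I=F\setminus O$. By (S3), $O\subseteq J$. Consider
\[
Q=\{x'\ge0 : Ax'=fb,\ x'_e\le x_e\text{ for all }e\notin I\}.
\]
This polyhedron contains $x$. It is bounded, because the columns indexed by $I$ are linearly independent. Let $x^*$ minimize $c^Tx'$ over $Q$.

We claim that $p_e(x^*_e-x_e)\le0$ for every $e$. If $e\notin I$, then either $x^*_e=x_e=0$, or $p_e\ge0$ and $x^*_e\le x_e$. If $e\in I$, then either $p_e=0$, or $p_e<0$ and $x_e=0$ by (S1). These terms sum to $p^T(x^*-x)=0$, so they all vanish. As $p$ is positive on $B$, we obtain $x^*=x$ on $B$. Therefore $y=x^*+g$ is a flow of size $f+1$.

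Define
\[
\lu_e=\begin{cases}x^*_e+g_e&\text{if }e\in I,\\ x^*_e&\text{otherwise,}\end{cases}
\qquad
\uu_e=\begin{cases}x^*_e+g_e&\text{if }e\in F,\\ x^*_e&\text{otherwise.}\end{cases}
\]
The bounds differ only on $O$, so the intervals are $J$-admissible. Since $x^*\in X(\lu,f)\subseteq Q$, we have
\[
\cw(f)\ge c(\lu,f)=c^Tx^*.
\]

Next, $y\in X(\uu,f+1)$. Let $y'$ be any flow in this set. We claim that $q_e(y_e-y'_e)\ge0$ for every $e$. On $B$ we have $q_e=0$. Outside $B$ we have $y'_e\le\uu_e=y_e$. If moreover $\uu_e>0$, then $e\in F\cup\supp x$, and so $q_e\ge0$. This proves the claim. These terms again sum to zero. As $q$ is positive on $O$, we obtain $y'=\uu$ on $O$. Thus $\uu$ is the only scenario feasible for $f+1$, and
\[
\cw(f+1)=c(\uu,f+1)\le c^Ty=c^Tx^*+c^Tg\le\cw(f)+c^Tg.
\]

In a network, take $x$ from Lemma~\ref{lem:paths}. It is integral and already satisfies $x+g\ge0$. By total unimodularity, $x^*$ can be chosen integral as well.
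\end{proof}

The two propositions combine into the main result.

\begin{theorem}\label{thm:main}
Let $A$ and $b\ne0$ admit a flow, and let $c\in\R^E$ and $J\subseteq E$ be arbitrary. Then
\[
\min\ \frac{\cw(f')-\cw(f)}{f'-f}\;=\;\mu_J(c),
\]
where the minimum ranges over all $J$-admissible intervals and all attainable sizes $f<f'$. It is achieved with $f'=f+1$, and in a network with integral $f$, $\lu$ and $\uu$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{pro:lower}, and apply Proposition~\ref{pro:upper} to a cheapest $J$-sawtooth direction.
\end{proof}

\begin{corollary}\label{cor:cone}
A cost vector $c$ is $J$-immune if and only if $c^Tg\ge0$ for every $J$-sawtooth direction $g$. In particular, the $J$-immune cost vectors form a convex polyhedral cone.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The paradox in networks}\label{sec:networks}

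\subsection{Sawtooth paths}
For networks, the tensions can be replaced by two reachability conditions.

\begin{proposition}\label{pro:graph}
Let $P$ be an $s$--$t$ path with forward arcs $F$ and backward arcs $B$. Then $P$ is $J$-sawtooth if and only if there are a nonempty union $D\supseteq B$ of directed $s$--$t$ paths and a set $O\subseteq F\cap J$ with the following properties. In the digraph $H$ formed by the arcs of $F$ and by reversed copies of the arcs of $D$,
\begin{enumerate}[label=(\roman*)]
\item each arc of $O$ lies on every directed $s$--$t$ path, and
\item no directed cycle of $H-O$ contains the reversed copy of an arc of $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $P$ be $J$-sawtooth. Take a witness as in Lemma~\ref{lem:paths}, with heights $h$ and levels $\ell$. Put $D=\supp x$ and $O=\{e\in F:p_e>0\}$. The height does not increase along any arc of $H-O$, and it decreases strictly along the reversed arcs of $B$. This gives (ii).

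For $e=(i,j)\in O$, let $S=\{v:\ell(v)\le\ell(i)\}$. The level is nondecreasing along $P$ and increases on $e$. Hence $s\in S$, $t\notin S$, and $e$ is the only arc of $F$ leaving $S$. By (S1), no reversed arc of $D$ leaves $S$. This gives (i).

Conversely, let $D$ and $O$ be given, and note that $P$ is a directed path of $H$. For $e\in O$, let $S_e$ be the set of nodes reachable from $s$ in $H-e$. No arc of $H$ other than $e$ leaves $S_e$. The nodes of $P$ before $e$ lie in $S_e$, and by (i) the nodes after $e$ do not. Define
\[
\ell(v)=|\{e\in O:v\notin S_e\}|,\qquad h(v)=|\{w: w\text{ is reachable from $v$ in }H-O\}|,
\]
and let $x$ be the sum of the paths forming $D$.

For $(i,j)\in D$, the digraph $H-O$ has an arc from $j$ to $i$. Thus $h(j)\ge h(i)$ and $\ell(j)\ge\ell(i)$, which is (S1). Along $P$, the level rises by one on the arcs of $O$ and is otherwise constant. For $(i,j)\in B$, condition (ii) says that $i$ does not reach $j$ in $H-O$, so $h(j)>h(i)$. For $(i,j)\in F\setminus O$, we have $h(j)\le h(i)$. These facts give (S2) and (S3).
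\end{proof}

The first and last arcs of a sawtooth path are forward, because no arc of $D$ enters $s$ or leaves $t$. So an improving path is necessary for the paradox. The next lemma explains why it is sufficient on complete graphs, and recovers Theorem~20 of \citet{Rada2026}.

\begin{lemma}\label{lem:direct}
Let $P$ be an $s$--$t$ path whose first and last arcs are forward. If $G$ contains the arcs $(s,i)$ and $(j,t)$ for every backward arc $(i,j)$ of $P$, then $P$ is sawtooth.
\end{lemma}
\begin{proof}
We may assume that $P=s,v_1,\dots,v_k,t$ has a backward arc. Let $x$ be the sum of the paths $s,i,j,t$ over all backward arcs $(i,j)$. Give $s$ level $0$ and height $0$, give $v_r$ level $1$ and height $k+1-r$, and give $t$ level $2$ and height $k+1$. Label the other nodes arbitrarily. Conditions (S1)--(S3) hold.
\end{proof}

\subsection{Improving paths are not sufficient}

\begin{example}\label{exa:counter}
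Consider the network in Figure~\ref{fig:counter}, with nodes $s,1,\dots,6,t$ and the following arcs:
\begin{align*}
\text{cost }1:&\quad (4,3),\ (s,6),\ (1,t),\ (3,t),\ (5,t),\\
\text{cost }0:&\quad (s,1),\ (2,1),\ (2,3),\ (4,5),\ (6,5),\ (6,t),\ (6,2),\ (2,4).
\end{align*}
It is planar and acyclic, and every arc lies on a directed $s$--$t$ path.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node (s) at (0,0) {$s$};       \node (n6) at (1.5,-1.5) {$6$};
\node (n2) at (3,0) {$2$};      \node (n4) at (4.5,-0.75) {$4$};
\node (n1) at (6,1.5) {$1$};    \node (n3) at (6,0) {$3$};
\node (n5) at (6,-1.5) {$5$};   \node (t) at (8,0) {$t$};
\foreach \i/\j in {s/n1,n2/n1,n2/n3,n4/n5,n6/n5,n6/n2,n2/n4} \draw[->] (\i)--(\j);
\draw[->] (n6) .. controls (5,-3) and (8,-2.5) .. (t);
\foreach \i/\j in {n4/n3,s/n6,n1/t,n3/t,n5/t} \draw[->,line width=1.6pt] (\i)--(\j);
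\end{tikzpicture}
\caption{The network of Example~\ref{exa:counter}. Thick arcs cost $1$ and thin arcs cost $0$.}\label{fig:counter}
\end{figure}

\begin{theorem}\label{thm:counter}
The network of Example~\ref{exa:counter} has an improving path, which is also an augmenting path of some flow under suitable capacities. Nevertheless, its costs are immune.
\end{theorem}
\begin{proof}
The path $P=s,1,2,3,4,5,6,t$ has the backward arcs $(2,1)$, $(4,3)$ and $(6,5)$, and its cost is $-1$. It is an augmenting path of any flow that is positive on all arcs, provided that the capacities exceed the flow.

No other $s$--$t$ path has negative cost. Indeed, the arcs at $s$ and $t$ can only be traversed forwards. A negative path must therefore step from $3$ to $4$ and avoid the other four arcs of cost $1$. It has to start with $s,1,2$ and to enter $3$ from $2$. After $4$, it can only continue with $5,6,t$.

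By Corollary~\ref{cor:cone}, it remains to show that $P$ is not sawtooth. Suppose that $D$ and $O$ are as in Proposition~\ref{pro:graph}. The only directed $s$--$t$ path through $(4,3)$ is $s,6,2,4,3,t$, so $D$ contains $(6,2)$ and $(2,4)$. Then $s,1,2,6,t$ is a directed path of $H$, and (i) gives $(2,3)\notin O$. Consequently $2,3,4,2$ is a directed cycle of $H-O$ through the reversed copy of $(4,3)$. This contradicts (ii).
\end{proof}

Theorem~\ref{thm:counter} answers the question of \citet{Rada2026} in the negative. It also shows that their Proposition~17, and with it the implication (b)$\Rightarrow$(a) of their Theorem~18, does not hold as stated. The implication (a)$\Rightarrow$(b) remains valid, since a sawtooth path augments the flow in its witness.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Immunity for all costs}\label{sec:all}

We return to a general matrix $A$, with $J=E$. A flow $x$ is \emph{acyclic} if there is no nonzero $z\ge0$ with $Az=0$ and $\supp z\subseteq\supp x$. For networks this is the usual notion. If $A$ is nonnegative and has no zero column, then every flow is acyclic.

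Let $A_D$ be the submatrix with the columns in $D\subseteq E$. We call $D$ \emph{series--parallel} if, after multiplying each variable $x_e$ by a positive constant, the system $A_Dx=fb$ has the same real solutions $(x,f)$ as the conservation equations of a series--parallel network with arc set $D$. In that case every direction supported in $D$ is nonnegative.

The following lemma extracts a direction with a level certificate from an arbitrary one.

\begin{lemma}\label{lem:straight}
Let $g$ be a direction with $\emptyset\ne B(g)\subseteq D$. Then there are a direction $g'$ with $\emptyset\ne B(g')\subseteq D$ and a tension $q$ that is nonnegative on $D$, positive on $F(g')$ and zero on $B(g')$.
\end{lemma}
\begin{proof}
Put $F=F(g)$ and consider the linear program
\[
\min\ \sum_{e\in F}d^+_e\quad\text{subject to}\quad A_Fd^+-A_Dd^-=b,\quad d^+\ge0,\quad d^-\ge0.
\]
It is bounded, and $g$ provides a feasible solution. In a basic optimal solution, the columns in use are independent, so no $e$ has both $d^+_e>0$ and $d^-_e>0$. Hence $g'=d^+-d^-$, with missing entries read as zero, is a direction with $F(g')\subseteq F$ and $B(g')\subseteq D$.

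An optimal dual solution gives a tension $q\ge0$ on $D$. By complementary slackness, $q=1$ on $F(g')$ and $q=0$ on $B(g')$. If $B(g')$ were empty, then $g-g'$ would be a nonzero kernel vector supported in $\supp g$. This is impossible for a direction $g$.
\end{proof}

We also need three classical facts about the beta invariant $\beta(M)$ of a matroid and about matroid representations.
\begin{enumerate}[label=(M\arabic*)]
\item Let nonzero linear forms $\psi_0,\dots,\psi_k$ on a real vector space vanish simultaneously only at the origin, and let $M$ be their matroid. The hyperplanes $\psi_i=0$, $i\ge1$, cut the affine space $\psi_0=1$ into regions of which exactly $\beta(M)$ are bounded \citep{Zaslavsky1975}.
\item For matroids with at least two elements, $\beta$ is invariant under duality \citep{Crapo1967}, and $\beta=1$ holds exactly for the cycle matroids of $2$-connected series--parallel multigraphs \citep{Brylawski1971}. Deleting an edge from such a multigraph leaves a two-terminal series--parallel graph whose terminals are the ends of that edge \citep{Duffin1965}.
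\item A real representation of a graphic matroid is unique up to row operations and nonzero column scalings \citep{BrylawskiLucas1976}.
\end{enumerate}

\begin{lemma}\label{lem:beta}
Let $D$ be the support of an acyclic flow. If every direction supported in $D$ is nonnegative, then $D$ is series--parallel.
\end{lemma}
\begin{proof}
Let $L=\{x\in\R^D:A_Dx=b\}$ and $Q=\{x\in L:x\ge0\}$. The set $Q$ has a strictly positive point, and it is bounded by acyclicity. The hyperplanes $x_e=0$ form an arrangement in $L$ whose vertices are the directions supported in $D$. All of them lie in $Q$. A bounded region lies in the convex hull of its vertices, so the relative interior of $Q$ is the only bounded region.

Apply (M1) to the forms $f$ and $x_e$, $e\in D$, on the space $\{(x,f):A_Dx=fb\}$. Their matroid has $\beta=1$, and its dual is the column matroid of $(A_D\mid -b)$. By (M2), the latter is the cycle matroid of a $2$-connected series--parallel multigraph $\Gamma$. Let $e_0$ be the edge that corresponds to the last column.

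By (M3), a nonzero scaling of the coordinates maps the kernel of $(A_D\mid-b)$ onto the space of circulations of an orientation of $\Gamma$. By reversing edges we make all factors positive, and we normalize the factor of $e_0$ to one. Write $e_0=(t,s)$. The scaled system then describes flow conservation in $\Gamma-e_0$, which is an orientation of a two-terminal series--parallel graph. All its $s$--$t$ paths are directed, because all directions are nonnegative. As every edge lies on such a path, the orientation is that of a series--parallel network.
\end{proof}

\begin{theorem}\label{thm:sp}
Let $A$ and $b\neq0$ admit a flow. The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item Every cost vector $c\ge0$ is immune.
\item Every sawtooth direction is nonnegative.
\item The support of every acyclic flow is series--parallel.
\end{enumerate}
\end{theorem}
\begin{proof}
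Statements (a) and (b) are equivalent by Corollary~\ref{cor:cone}.

``(b) $\Rightarrow$ (c)'' Let $x$ be an acyclic flow with support $D$. By Gordan's theorem, some tension $p$ is positive on $D$. Suppose that a direction supported in $D$ has a negative entry, and take $g'$ and $q$ from Lemma~\ref{lem:straight}. Then $(x,p,q)$ is a witness for $g'$, contrary to (b). Hence Lemma~\ref{lem:beta} applies.

``(c) $\Rightarrow$ (b)'' Suppose that $g$ is sawtooth with witness $(x,p,q)$ and that $B(g)\ne\emptyset$. A nonnegative kernel vector $z$ supported in $\supp x$ satisfies $p^Tz=0$, so it vanishes on $B(g)$ by (S1) and (S2). By repeatedly subtracting a maximal multiple of such a vector, we turn $x$ into an acyclic flow whose support $D$ still contains $B(g)$.

Let $g'$ and the tension $q'$ be given by Lemma~\ref{lem:straight}. For large $K$, the vector $Kx+g'$ is a flow with support $D'=D\cup F(g')$. This flow is acyclic. Indeed, a nonnegative kernel vector $z$ supported in $D'$ satisfies $(q')^Tz=0$, so it vanishes on $F(g')$. It is then supported in $D$, and hence zero. But $g'$ is supported in $D'$ and has a negative entry, so $D'$ is not series--parallel. This contradicts (c).
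\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational complexity}\label{sec:complexity}

This section concerns networks with nonnegative costs and $J=E$. As in \citet{Rada2026}, sizes and interval bounds are integers. Costs are integers too, and all numbers are written in binary.

\subsection{Given the graph}

An \emph{embedded Wheatstone network} is a subdivision of the digraph of Example~\ref{exa:wheat}, together with directed paths from $s$ to its source and from its sink to $t$. These two paths may be trivial. They are disjoint, and they meet the subdivision only at its source and its sink. \citet{Cenciarelli2019} prove that a network admits Braess' paradox for some latency functions if and only if it contains such a subgraph, and that this can be tested in time $O(nm^2)$.

\begin{corollary}\label{cor:braess}
A network admits the more-for-less paradox for some nonnegative costs and some intervals if and only if it admits Braess' paradox for some latency functions. Hence this property can be decided in polynomial time.
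\end{corollary}
\begin{proof}
An embedded Wheatstone network is the support of an acyclic flow, and it has an $s$--$t$ path with a backward arc. So it violates Theorem~\ref{thm:sp}(c).

Conversely, if (c) fails, then some acyclic union of directed $s$--$t$ paths is not a series--parallel network. Such a digraph contains a subdivision of the Wheatstone network \citep{Duffin1965,Valdes1982}. Join it to $s$ and $t$ inside this digraph. The required disjointness follows from acyclicity.
\end{proof}

\subsection{Given the graph and the costs}

The definition of the paradox compares two values that are NP-hard to compute, and the intervals range over an infinite set. Proposition~\ref{pro:graph} nevertheless provides a short certificate.

\begin{theorem}\label{thm:np}
Given a network and costs, deciding whether the paradox occurs for some intervals is NP-complete, and it is strongly NP-hard even on acyclic networks. On networks of bounded treewidth, $\mu_E(c)$ can be computed with $O(n+m)$ arithmetic operations.
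\end{theorem}
\begin{proof}
A certificate consists of a path $P$ of negative cost, the set $O$, and at most $m$ directed paths forming $D$. The conditions of Proposition~\ref{pro:graph} can be checked in polynomial time.

For hardness, let $\Gamma$ be a loopless digraph with $k$ nodes. We ask for a directed Hamiltonian path between two given distinct nodes, from $a$ to $z$. Create the nodes $s$, $t$, and $v^+,v^-$ for each node $v$ of $\Gamma$. Add the following arcs:
\begin{itemize}
\item $(v^+,v^-)$ of cost $1$, and $(s,v^+)$ and $(v^-,t)$ of cost $k$, for each node $v$;
\item $(v^+,w^-)$ of cost $0$, for each arc $(v,w)$ of $\Gamma$;
\item $(s,a^-)$ of cost $k-1$, and $(z^+,t)$ of cost $0$.
\end{itemize}
This network is acyclic, and the backward arcs of an $s$--$t$ path cost at most $k$ in total. Thus a path is negative exactly when it starts with $(s,a^-)$, ends with $(z^+,t)$, and steps from $v^-$ to $v^+$ for every $v$. Such paths correspond to the Hamiltonian paths from $a$ to $z$, and they are sawtooth by Lemma~\ref{lem:direct}.

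Finally, Proposition~\ref{pro:graph} describes the pairs $(F,B)$ of sawtooth paths using only quantification over arc sets and reachability. This is a fixed formula of monadic second-order logic. On graphs of bounded treewidth, a linear function such as $\sum_{e\in F}c_e-\sum_{e\in B}c_e$ can be minimized over the sets satisfying a fixed formula with a linear number of operations \citep{Arnborg1991,Bodlaender1996}.
\end{proof}

\subsection{Given the graph, the costs and the intervals}

We now show how irregular $\cw$ can be. We use the fact that integral data admit an integral worst scenario with an integral optimal flow \citep[Theorems~8 and~9]{Rada2026}.

Let $a_i>0$ and $0\le k_i\le a_i$ be integers for $i=1,\dots,N$, and put $a=\sum_ia_i$. Let $T$ and $w$ be integers with $0<T<a$ and $w\ge0$. The \emph{selector} is the network with nodes $s,s',t',t,1,\dots,N$ and the following arcs, where $i=1,\dots,N$:
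\[
\begin{array}{l|cccccccc}
\text{arc}&(s,s')&(s',t')&(t',t)&(s,t)&(s',i)&(i,t')&(s,i)&(i,t)\\\hline
\text{capacity}&a-T+1&1&T+1&w&a_i&a_i&[0,a_i+k_i]&[k_i,a_i]
\end{array}
\]
The arc $(s',t')$ costs $1$ and all other arcs cost $0$. The selector is acyclic, and the bags $\{s,s',t',t,i\}$ show that its treewidth is at most four.

\begin{lemma}\label{lem:selector}
Put $f_0=a+w+1$. In the selector, the size $f_0+\min\{T,a-T\}$ is attainable. For an attainable integer $f$, we have $\cw(f)=1$ if some $S\subseteq\{1,\dots,N\}$ satisfies
\begin{equation}\label{eq:select}
\sum_{i\in S}a_i=T\qquad\text{and}\qquad f=f_0+\sum_{i\in S}k_i,
\end{equation}
and $\cw(f)=0$ otherwise.
\end{lemma}
\begin{proof}
For the first claim, send $a_i$ units along each path $s,i,t$, send $w$ units along $(s,t)$ and one unit along $s,s',t',t$, and distribute $\min\{T,a-T\}$ units over the paths $s,s',i,t',t$.

Clearly $0\le\cw(f)\le1$. Suppose that $\cw(f)>0$, and let $x$ be an integral optimal flow in an integral worst scenario. Then $x_{s't'}=1$. For each $i$, one of the arcs $(s',i)$ and $(i,t')$ is saturated, since otherwise this unit could be rerouted through $i$ at no cost. On the other hand, conservation at $s'$ and $t'$ gives
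\[
\sum_ix_{s'i}\le a-T,\qquad\sum_ix_{it'}\le T.
\]
The left-hand sides add up to at least $a$. So both inequalities are tight, and for each $i$ one of the two arcs is saturated while the other is empty. The set $S=\{i:x_{it'}=a_i\}$ thus satisfies $\sum_{i\in S}a_i=T$.

For $i\notin S$, the node $i$ receives $a_i$ units from $s'$ and sends out at most $a_i$ units, so $x_{si}=0$. For $i\in S$, we have $x_{si}=a_i+x_{it}$, so $x_{it}\le k_i$. Equality holds, since otherwise a unit could be moved from the route $s',t',t$ to the free route $s',i,t$. Likewise $x_{st}=w$, since otherwise a unit could be moved there from $s,s',t',t$. Summing over the arcs that leave $s$, we obtain
\[
f=(a-T+1)+w+\sum_{i\in S}(a_i+k_i)=f_0+\sum_{i\in S}k_i.
\]

Conversely, let $S$ satisfy \eqref{eq:select}. Choose $u_{si}=a_i+k_i$ and $u_{it}=k_i$ for $i\in S$, and choose $u_{si}=0$ and $u_{it}=a_i$ for $i\notin S$. The flow described above is feasible in this scenario. The arcs leaving $\{s,s'\}\cup S$ have total capacity
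\[
w+1+(a-T)+T+\sum_{i\in S}k_i=f.
\]
Every flow of size $f$ saturates them, and $(s',t')$ is one of them. Hence $\cw(f)=1$.
\end{proof}

The standard encoding of Boolean constraints by a subset sum \citep{Karp1972} lets the selector simulate a circuit.

\begin{lemma}\label{lem:circuit}
Let $C(j,y)$ be a Boolean circuit with one output, whose inputs are the $r\ge1$ bits of an integer $j$ and a possibly empty string $y$. One can compute in polynomial time numbers $a_i$, $k_i$ and $T$ with the following property. For every integer $f_0>a$, the selector with $w=f_0-a-1$ attains the size $f_0+2^r$, and for attainable integers $f$,
\[
\cw(f)=\begin{cases}1&\text{if $0\le f-f_0<2^r$ and $C(f-f_0,y)=1$ for some $y$,}\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
We may assume that $C$ consists of NAND gates. Introduce a $0$--$1$ variable for each input and each gate. For an input $\xi$, write the equation $\xi+\sigma=1$. For a gate $\zeta$ with inputs $\xi$ and $\eta$, write $\xi+\eta+2\zeta+\sigma=3$. Each time, $\sigma$ is a new $0$--$1$ variable. Add an equation setting the output to $1$. The $0$--$1$ solutions of this system correspond to the accepting computations.

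Both sides of every equation lie between $0$ and $5$. Multiply the $\nu$-th equation by $2^r6^\nu$ and add the results. This gives a single equation $\sum_ia_iz_i=T$ with the same $0$--$1$ solutions. The numbers $a_i$, $T$ and $a-T$ are positive multiples of $2^r$. Number the variables so that $j=\sum_{i\le r}2^{i-1}z_i$, and put $k_i=2^{i-1}$ for $i\le r$ and $k_i=0$ otherwise. Now apply Lemma~\ref{lem:selector}.
\end{proof}

\begin{theorem}\label{thm:universal}
Let a Boolean circuit compute a function $\Phi\colon\{0,\dots,2^r-1\}\to\{0,1,2,\dots\}$ in binary. One can construct in polynomial time an integer $f_0$ and an acyclic network of treewidth at most four, with nonnegative costs and interval capacities, such that the largest attainable size is $f_0+2^r-1$ and
\[
\cw(f)=0\ \text{ for integers }f<f_0,\qquad \cw(f_0+j)=\Phi(j)\ \text{ for }j=0,\dots,2^r-1.
\]
\end{theorem}
\begin{proof}
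Apply Lemma~\ref{lem:circuit} to each output bit, with a common $f_0$. In the selector for the bit of weight $2^\nu$, multiply the costs by $2^\nu$. Compose all selectors in series, and append an arc of capacity $f_0+2^r-1$ and cost $0$. Each part carries a flow of the full size, and scenarios are chosen independently in the parts. Therefore the worst optimal values add up.
\end{proof}

The same construction settles the remaining recognition problem. The idea of obtaining $\Sigma_2^p$-hardness from a gap in a set of subset sums appears in \citet{EggermontWoeginger2013}.

\begin{theorem}\label{thm:sigma}
Given a network, costs and interval capacities, deciding whether $\cw(f')<\cw(f)$ for some attainable integers $f<f'$ is $\Sigma_2^p$-complete. This holds even for acyclic networks of treewidth at most four in which one arc costs $1$ and all other arcs cost $0$.
\end{theorem}
\begin{proof}
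It suffices to consider $f'=f+1$. The answer is positive if and only if there exist an integer $f$ with $f+1$ attainable and an integral scenario $u$ feasible for $f$, such that every integral scenario $u'$ feasible for $f+1$ satisfies $c(u',f+1)<c(u,f)$. Hence the problem is in $\Sigma_2^p$.

Deciding whether there is $j$ such that $C(j,y)=0$ for all $y$ is $\Sigma_2^p$-complete \citep{Stockmeyer1976}. We may assume that $C(0,y)=1$ for all $y$: add a leading bit to $j$, and accept whenever this bit is zero. Take the selector from Lemma~\ref{lem:circuit} and append an arc of capacity $f_0+2^r-1$ and cost $0$. On integers, $\cw$ then takes only the values $0$ and $1$. It equals $0$ below $f_0$ and $1$ at $f_0$. So it decreases somewhere exactly when $\cw(f_0+j)=0$ for some $j\in\{1,\dots,2^r-1\}$, that is, when some $j$ is rejected for all $y$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
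\section{Conclusion}\label{sec:conclusion}

For a linear program with right-hand side $fb$ and interval upper bounds, the least possible marginal worst-case cost is the cost of a cheapest sawtooth direction. This formula describes the immune cone, replaces the augmenting path criterion for networks, and identifies series--parallel structure as the reason for immunity under all nonnegative costs. It also has an algorithmic consequence. On networks of treewidth at most four, monotonicity for \emph{all} intervals can be tested with a linear number of operations, although monotonicity over integer sizes for \emph{one} given choice of intervals is $\Pi_2^p$-complete.

Several questions remain. Lemma~\ref{lem:direct} gives a class of digraphs on which improving paths do characterize the paradox, but we do not know a structural description of all such digraphs. The complexity of testing immunity of given costs on planar networks is not settled here. Neither is the complexity of testing condition (c) of Theorem~\ref{thm:sp} for a general rational matrix.

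\end{document}
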